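# Chatterjee's rank correlation along Student-$t$ Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuchs (2026) proved that Chatterjee's rank correlation $\xi$ of the Student-$t$ copula decreases strictly in the degrees of freedom $\nu$. At a given correlation parameter $\rho$, heavier tails thus mean stronger functional dependence. We ask whether this order persists in time when the copula generates a stationary Markov chain. We compute $\xi$ at every lag $n$ and determine its sharp asymptotics as $n\to\infty$, which change form at $\nu=2$ and $\nu=4$. We prove that $\xi$ is decreasing in $\nu$ if and only if $n=1$ or $\rho=0$. In all other cases it lies below its Gaussian value for large $\nu$. At each lag $n\ge2$, the order of any two degrees of freedom is reversed when $|\rho|$ is close to one. At long lags, the two orders are separated by a single critical correlation, which equals $1/(\nu-2)$ when the smaller number $\nu$ of degrees of freedom is at least four.

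## 1 Introduction

A bivariate copula and a continuous marginal distribution determine a stationary Markov chain $(X_j)_{j\ge0}$ in which consecutive states have that copula [4, 6]. The Student-$t$ copula $C_{\nu,\rho}$, with $\nu>0$ and $|\rho|<1$, is a standard choice when extremes cluster in time [5]. We call the resulting process the *Student-$t$ chain*.

The extent to which $X_n$ is determined by $X_0$ is measured by the coefficient of Dette, Siburg and Stoimenov [8] and Chatterjee [3]. For $Y$ with continuous distribution function $F_Y$, it is
$$
\xi(Y,X)=6\int_{\mathbb R}\operatorname{Var}\big(\mathbb P(Y\le y\mid X)\big)\,dF_Y(y).\tag{1}
$$
Its value for the chain does not depend on the marginal distribution, and we write
$$
\xi^{(n)}(\nu,\rho)=\xi(X_n,X_0),\qquad \xi(\nu,\rho)=\xi^{(1)}(\nu,\rho).
$$
For the Gaussian chain, denoted by $\nu=\infty$, the copula at lag $n$ is Gaussian with correlation $\rho^n$. Hence, by [11, Example 4],
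$$
\xi^{(n)}(\infty,\rho)=\frac3\pi\arcsin\frac{1+\rho^{2n}}2-\frac12 .\tag{2}
$$

Fuchs [12] found explicit expressions for $\xi(\nu,\rho)$ and proved that it decreases strictly in $\nu$ to the Gaussian value. Of two Student-$t$ chains with the same $\rho$, the one with heavier tails is therefore more predictable one step ahead. *Does it remain more predictable $n$ steps ahead?*

The results of [12] do not decide this, because the Student-$t$ family is not closed under the Markov product. Earlier results that apply to higher lags are qualitative. The chain is $\rho$-mixing [2], so $\xi^{(n)}$ decays geometrically, and it is geometrically ergodic for $\nu\ge2$ [5]. Ansari and Fuchs [1] show that $\xi$ is nonincreasing in the lag for every stationary Markov process. We know of no earlier formula for $\xi^{(n)}(\nu,\rho)$, or comparison in $\nu$, for $n\ge2$.

Our first contribution is an exact representation of $\xi^{(n)}(\nu,\rho)$ for all $n$, $\nu$ and $\rho$. We also find its sharp behavior in the three limits $n\to\infty$, $\nu\to\infty$ and $|\rho|\to1$.

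Our second contribution answers the question; see Table 1. Unless $\rho=0$, lag one is the only lag at which $\xi$ decreases in $\nu$. The failure occurs at ordinary parameter values. For $\nu=6$ and $\rho=1/2$, the Student-$t$ chain lies above the Gaussian chain at lag one and below it at every later lag.

| | Lag $n=1$, from [12] | Lags $n\ge2$ |
|---|---|---|
| Explicit expression | ${}_4F_3$ functions | Theorem 2.1 |
| Decreasing in $\nu$ | for every $\rho$ | exactly for $\rho=0$ (Theorem 3.1) |
| Large $\nu$, $\rho\ne0$ | above the Gaussian value | below it (Theorem 2.5) |
| $\lim_{\rho\to1}(1-\xi^{(n)})/\sqrt{1-\rho^2}$ | $3/\pi$ for all $\nu$ | strictly decreasing in $\nu$ (Theorem 3.2) |

*Table 1: Chatterjee's rank correlation of the Student-$t$ chain at lag one and at higher lags.*

The spectral tools we use are classical. We diagonalize the transition operator by means of the generator of the Student diffusion, whose spectrum goes back to Wong [17]. This step is a heavy-tailed counterpart of the formulas of Mehler and Gegenbauer; see [9] for related chains with polynomial eigenfunctions. The eigenvalues alone do not settle our question. For $\nu>2$ and large $|\rho|$, the chains being compared decay at the same exponential rate, and their order depends on the weight that $\xi$ gives to the leading eigenfunction.

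Section 2 contains the representation and the limiting cases, and Section 3 treats the order in $\nu$. The proofs are collected in Sections 4 and 5.

## 2 Chatterjee's rank correlation for the Student-$t$ chain

Unless stated otherwise, $0<\nu<\infty$, $|\rho|<1$ and $n\ge1$. Put
$$
h=1-\rho^2,\qquad c_\nu=\frac{\Gamma(\frac{\nu+1}2)}{\sqrt\pi\,\Gamma(\frac\nu2)},\qquad f_\nu(x)=c_\nu(1+x^2)^{-(\nu+1)/2}.
$$
We take $f_\nu$, the density of a $t_\nu$ variable divided by $\sqrt\nu$, as marginal density, and write $F_\nu$ for its distribution function. By the form of the conditional Student-$t$ distribution [12, Proposition 2.1], the chain can be realized as
$$
X_j=\rho X_{j-1}+\sqrt{h(1+X_{j-1}^2)}\;T_j,\tag{3}
$$
where $X_0\sim f_\nu$ and $T_1,T_2,\ldots\sim f_{\nu+1}$ are independent. It is reversible. Since $((-1)^jX_j)$ is the chain with parameter $-\rho$, the function $\xi^{(n)}(\nu,\cdot)$ is even.

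### 2.1 Explicit representations

For $\varepsilon\in\{0,1\}$ and $0\le\operatorname{Re}\kappa\le\nu$, define
$$
H_{\kappa,\varepsilon}(z)={}_2F_1\Big(\frac{\varepsilon-\kappa}2,\frac{\varepsilon+\kappa-\nu}2;\varepsilon+\frac12;z\Big),
$$
$$
\psi_{\kappa,\varepsilon}(x)=x^\varepsilon H_{\kappa,\varepsilon}(-x^2),\qquad
\lambda_{\kappa,\varepsilon}(\rho)=\rho^\varepsilon\,\frac{H_{\kappa,\varepsilon}(\rho^2)}{H_{\kappa,\varepsilon}(1)}.
$$
By Gauss's sum [10, 15.4.20],
$$
H_{\kappa,\varepsilon}(1)=\frac{\Gamma(\varepsilon+\frac12)\Gamma(\frac{\nu+1}2)}{\Gamma(\frac{1+\varepsilon+\kappa}2)\Gamma(\frac{1+\varepsilon+\nu-\kappa}2)}\neq0 .
$$

Two kinds of indices will occur. A *discrete index* is an integer $\kappa=k$ with $1\le k<\nu/2$, together with $\varepsilon\equiv k\pmod 2$. We then omit $\varepsilon$, and $\psi_k$ is a polynomial of degree $k$. A *continuous index* is $\kappa=\nu/2+it$ with $t>0$, together with either value of $\varepsilon$. In both cases $\psi_{\kappa,\varepsilon}$, $\lambda_{\kappa,\varepsilon}$ and $\kappa(\nu-\kappa)$ are real. For these indices, and for $\kappa=\nu/2$, let
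$$
J_{\kappa,\varepsilon}=\frac{6}{\kappa^2(\nu-\kappa)^2}\int_{\mathbb R}(1+y^2)^2\,\psi_{\kappa,\varepsilon}'(y)^2f_\nu(y)^3\,dy .
$$
Finally, with $\kappa=\nu/2+it$, set
$$
w_k=\frac{J_k}{\int\psi_k^2f_\nu},\qquad
W_\varepsilon(t)=\frac{J_{\kappa,\varepsilon}}{4\pi c_\nu|b_\varepsilon(t)|^2},\qquad
b_\varepsilon(t)=\frac{\Gamma(\varepsilon+\frac12)\Gamma(it)}{\Gamma(\frac{\varepsilon+\kappa-\nu}2)\Gamma(\frac{1+\varepsilon+\kappa}2)}.
$$

**Theorem 2.1 (Representation at every lag).** *We have*
$$
\xi^{(n)}(\nu,\rho)=\sum_{1\le k<\nu/2}w_k\,\lambda_k(\rho)^{2n}+\sum_{\varepsilon=0}^1\int_0^\infty\lambda_{\nu/2+it,\varepsilon}(\rho)^{2n}\,W_\varepsilon(t)\,dt.\tag{4}
$$
*The weights are positive, depend only on $\nu$, and have total mass one.*

The terms with $\varepsilon=1$ and $\varepsilon=0$ form, respectively, the direction and volatility parts of $\xi$ introduced by Siburg [15]. The representation also extends the monotonicity in $|\rho|$ from [12, Theorem 2.7] to all lags.

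**Corollary 2.2 (Dependence on the correlation parameter).** *The function $\xi^{(n)}(\nu,\cdot)$ is a power series in $\rho^2$ with nonnegative coefficients. It is strictly increasing and strictly convex in $|\rho|$. Moreover, $\xi^{(n)}(\nu,\rho)<\xi(\nu,\rho^n)$ for $n\ge2$.*

For two degrees of freedom, the integrand in (4) is elementary.

**Example 2.3 (The case $\nu=2$).** With $\theta=\arcsin\rho$,
$$
\begin{aligned}
\xi^{(n)}(2,\rho)={}&\int_0^\infty\Big(\frac{\rho\sinh t\theta+t\sqrt h\cosh t\theta}{\sinh(\pi t/2)}\Big)^{2n}\Big(\frac1{\pi(1+t^2)}-\frac t{\sinh\pi t}\Big)dt\\
&+\int_0^\infty\Big(\frac{\rho\cosh t\theta+t\sqrt h\sinh t\theta}{\cosh(\pi t/2)}\Big)^{2n}\Big(\frac1{\pi(1+t^2)}+\frac t{\sinh\pi t}\Big)dt .
\end{aligned}
$$
For $n=1$ and $\rho=0$, quadrature gives $0.0171$, in agreement with the value $5/8-6/\pi^2$ from [12].

### 2.2 Limiting cases

Two quantities govern long lags. The first is the weight $w_1$ of the linear eigenfunction, which we extend by zero to $\nu\le2$:
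$$
w(\nu)=\frac{6(\nu-2)\,c_\nu^3}{(\nu-1)^2\,c_{3\nu-2}}\quad(\nu>2),\qquad w(\nu)=0\quad(\nu\le2).
$$
Its limit is $w(\infty)=\sqrt3/\pi$. The second is $\Lambda_\nu=\lambda_{\min\{2,\nu/2\},0}$, that is,
$$
\Lambda_\nu(\rho)=\begin{cases}\dfrac{\Gamma(\frac{\nu+2}4)^2}{\sqrt\pi\,\Gamma(\frac{\nu+1}2)}\;{}_2F_1\big(-\tfrac\nu4,-\tfrac\nu4;\tfrac12;\rho^2\big),&\nu\le4,\\[3mm]
\dfrac{1+(\nu-2)\rho^2}{\nu-1},&\nu\ge4.\end{cases}
$$
Let $\sigma^2$ be the variance of the probability density on $\mathbb R$ proportional to
$$
(\cosh s-\rho)^{-(\nu+2)/2}+(\cosh s+\rho)^{-(\nu+2)/2}.\tag{5}
$$

**Theorem 2.4 (Long lags).** *For every $n\ge1$,*
$$
0<\xi^{(n)}(\nu,\rho)-w(\nu)\rho^{2n}\le\big(\xi(\nu,\rho)-w(\nu)\rho^2\big)\Lambda_\nu(\rho)^{2n-2}.\tag{6}
$$
*As $n\to\infty$,*
$$
\xi^{(n)}(\nu,\rho)=w(\nu)\rho^{2n}+(B+o(1))\,n^{-\gamma}\,\Lambda_\nu(\rho)^{2n},\tag{7}
$$
*where the exponent $\gamma$ and the constant $B>0$ are*
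$$
\begin{array}{lll}
\gamma=\frac32,& B=\dfrac{\Gamma(-\frac\nu4)^2\,\Gamma(\frac{\nu+2}4)^2\,J_{\nu/2,0}}{16\pi^{3/2}c_\nu\,\sigma^3}&\text{if }\nu<4,\\[3mm]
\gamma=\frac12,& B=\dfrac3{70\sqrt\pi\,\sigma}&\text{if }\nu=4,\\[3mm]
\gamma=0,& B=\dfrac{(\nu-1)(\nu-4)}{2(\nu-2)(3\nu-4)}\,w(\nu)&\text{if }\nu>4.
\end{array}
$$

We next fix the lag and identify the side from which the Gaussian value is approached.

**Theorem 2.5 (Gaussian limit).** *With $z=\rho^{2n}$,*
$$
\lim_{\nu\to\infty}\nu\big(\xi^{(n)}(\nu,\rho)-\xi^{(n)}(\infty,\rho)\big)
=-\frac3\pi\,\frac{h\,z(1+z)}{\big((1-z)(3+z)\big)^{3/2}}\sum_{j=0}^{n-1}\big(\rho^{2j}-\rho^{2n-2}\big).
$$
*The limit is zero if $n=1$ or $\rho=0$, and strictly negative otherwise.*

The excess over the Gaussian value found in [12] is thus of smaller order than $1/\nu$. For $\rho\neq0$, a deficit of order $1/\nu$ appears from the second lag on. Lag one is also exceptional as $|\rho|\to1$.

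**Theorem 2.6 (Strong correlation).** *For $0<\nu\le\infty$,*
$$
\lim_{|\rho|\to1}\frac{1-\xi^{(n)}(\nu,\rho)}{\sqrt{1-\rho^2}}=\frac3\pi\,G_n(\nu),\qquad
G_n(\nu)=\frac{\mathbb E|T_1+\dots+T_{2n}|}{\mathbb E|T_1+T_2|}.
$$
*For $\nu=\infty$ the $T_j$ are standard normal, so that $G_n(\infty)=\sqrt n$.*

## 3 Monotonicity in the degrees of freedom

We now answer the question from the introduction. The case $n=1$ of the next result is [12, Theorem 2.8].

**Theorem 3.1 (Characterization of monotonicity).** *If $n=1$ or $\rho=0$, then $\nu\mapsto\xi^{(n)}(\nu,\rho)$ is strictly decreasing on $(0,\infty)$. If $n\ge2$ and $\rho\ne0$, it fails to be nonincreasing, and $\xi^{(n)}(\nu,\rho)<\xi^{(n)}(\infty,\rho)$ for all sufficiently large $\nu$.*

Under strong correlation, the failure affects every pair of degrees of freedom.

**Theorem 3.2 (Reversal at a fixed lag).** *Let $n\ge2$. Then $G_n$ is strictly decreasing on $(0,\infty]$. Consequently, for $0<\nu_1<\nu_2\le\infty$,*
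$$
\xi^{(n)}(\nu_1,\rho)<\xi^{(n)}(\nu_2,\rho)
$$
*whenever $|\rho|$ is sufficiently close to one.*

At long lags, the boundary between the two orders can be located exactly.

**Theorem 3.3 (Critical correlation).** *Let $0<\nu_1<\nu_2\le\infty$. There is $r\in(0,1]$ such that, for each fixed $\rho$ and all sufficiently large $n$,*
$$
\xi^{(n)}(\nu_1,\rho)>\xi^{(n)}(\nu_2,\rho)\ \text{ if }|\rho|<r,\qquad
\xi^{(n)}(\nu_1,\rho)<\xi^{(n)}(\nu_2,\rho)\ \text{ if }|\rho|>r.
$$
*We have $r=1$ if and only if $\nu_1=2$. If $\nu_1>2$, then $r$ does not depend on $\nu_2$ and is the unique solution of $\Lambda_{\nu_1}(r)=r$ in $(0,1)$. In particular,*
$$
r=\frac1{\nu_1-2}\qquad\text{for }\nu_1\ge4 .
$$
*For $\nu_1>2$ and $|\rho|>r$, the ratio $\xi^{(n)}(\nu_1,\rho)/\xi^{(n)}(\nu_2,\rho)$ tends to $w(\nu_1)/w(\nu_2)<1$.*

Combined with the formulas of [12], inequality (6) can decide the order at all lags at once.

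**Example 3.4 (Reversal from the second lag on).** Let $\nu=6$ and $\rho=1/2$, so that $w(6)=72/143$ and $\Lambda_6(\rho)=2/5$. By [12, Corollary 2.3 and Theorem 2.8],
$$
\xi(6,\tfrac12)<\xi(5,\tfrac12)=1-\frac{3\sqrt3}{2\pi}\Big(1+\frac1{33}+\frac9{5005}\Big)<0.1465 .
$$
Hence (6) gives $4^n\xi^{(n)}(6,\frac12)<0.5035+0.0826\cdot0.64^{\,n-1}$. This is below $0.5564$ for $n=2$ and below $0.54$ for $n\ge3$.

The right-hand side of (2) has an increasing second derivative as a function of $\rho^{2n}$, so $4^n\xi^{(n)}(\infty,\frac12)\ge\frac{\sqrt3}\pi(1+4^{-n}/6)$. This exceeds $0.557$ for $n=2$ and $0.55$ for every $n$. Thus
$$
\xi^{(n)}(6,\tfrac12)<\xi^{(n)}(\infty,\tfrac12)\qquad\text{for all }n\ge2,
$$
whereas the opposite inequality holds for $n=1$.

**Remark 3.5 (Fixed and long lags).** For $\nu_1=2$, Theorems 3.2 and 3.3 give opposite orders, so it matters which of the limits $n\to\infty$ and $|\rho|\to1$ is taken first. At a fixed lag $n\ge2$, Theorems 3.1 and 3.2 show that any two of the curves $\rho\mapsto\xi^{(n)}(\nu,\rho)$ cross in $(0,1)$. We have not proved that this crossing is unique.

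## 4 Proofs of Section 2

We may assume $\rho\ge0$. Write $f=f_\nu$, $F=F_\nu$, $\beta=(\nu+2)/2$ and $\mu=\kappa(\nu-\kappa)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(f\,dx)$. Define
$$
Kg(x)=\mathbb E[g(X_1)\mid X_0=x],\qquad
Lg=(1+x^2)g''-(\nu-1)xg'=\frac1f\big((1+x^2)fg'\big)'.
$$
Comparing power series coefficients shows that $L\psi_{\kappa,\varepsilon}=-\mu\psi_{\kappa,\varepsilon}$. Every solution of this equation with parity $\varepsilon$ is a multiple of $\psi_{\kappa,\varepsilon}$. For a continuous index, the connection formula [10, 15.8.2] gives, as $x\to\infty$,
$$
\psi_{\kappa,\varepsilon}(x)=2\operatorname{Re}\big(b_\varepsilon(t)x^\kappa\big)+O(x^{\nu/2-2}),\qquad \psi'_{\kappa,\varepsilon}(x)=O(x^{\nu/2-1}).\tag{8}
$$
In particular, $\psi_{\kappa,\varepsilon}f$ is integrable.

We use the classical expansion theorem for one-dimensional Schrödinger operators [7; 16, Chapter V] in the following form. Let $V$ be real, even, continuous and exponentially decaying. Then $-d^2/du^2+V$ has finitely many eigenvalues on $L^2(\mathbb R)$, all negative and simple, with orthonormal eigenfunctions $e_k$. For $t>0$, let $e_{t,0}$ and $e_{t,1}$ be the real even and odd solutions of $-e''+Ve=t^2e$, scaled to have the form $\pi^{-1/2}\cos(tu+\delta)+o(1)$ as $u\to\infty$. Then, for real $\phi\in L^1(\mathbb R)\cap L^2(\mathbb R)$,
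$$
\int\phi^2=\sum_k\Big(\int\phi\, e_k\Big)^2+\sum_{\varepsilon=0}^1\int_0^\infty\Big(\int\phi\, e_{t,\varepsilon}\Big)^2dt.\tag{9}
$$

**Lemma 4.1.** *For bounded real $g$ with $\langle g,1\rangle=0$,*
$$
\|g\|^2=\sum_{1\le k<\nu/2}\frac{\langle g,\psi_k\rangle^2}{\|\psi_k\|^2}+\sum_{\varepsilon=0}^1\int_0^\infty\frac{\langle g,\psi_{\nu/2+it,\varepsilon}\rangle^2}{4\pi c_\nu|b_\varepsilon(t)|^2}\,dt .
$$

*Proof.* Let $a=\nu/2$. The map $Ug(u)=\sqrt{c_\nu}\,(\cosh u)^{-a}g(\sinh u)$ is unitary from $L^2(f\,dx)$ onto $L^2(\mathbb R)$, and it sends bounded functions into $L^1(\mathbb R)$. For $x=\sinh u$ we have $L=\partial_u^2-\nu\tanh u\,\partial_u$. Hence
$$
-ULU^{-1}=-\partial_u^2+V+a^2,\qquad V(u)=-\frac{a(a+1)}{\cosh^2u}.
$$

Write a negative eigenvalue of $-\partial_u^2+V$ as $-(a-\kappa)^2$ with real $\kappa<a$. Its eigenfunction is even or odd, so it is a multiple of $U\psi_{\kappa,\varepsilon}$, where $\psi_{\kappa,\varepsilon}$ is defined by the same formula if $\kappa<0$. Pfaff's transformation [10, 15.8.1] and Gauss's sum give
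$$
\lim_{x\to\infty}\frac{\psi_{\kappa,\varepsilon}(x)}{x^{\nu-\kappa}}=\frac{\Gamma(\varepsilon+\frac12)\Gamma(a-\kappa)}{\Gamma(\frac{\varepsilon-\kappa}2)\Gamma(\frac{1+\varepsilon+\nu-\kappa}2)}.
$$
Square integrability forces this limit to vanish, so $\kappa-\varepsilon\in\{0,2,4,\ldots\}$. The eigenfunctions therefore correspond to the constant function and to the discrete indices.

For a continuous index, (8) shows that $U\psi_{\kappa,\varepsilon}$ oscillates with limiting amplitude $2\sqrt{c_\nu}\,|b_\varepsilon(t)|$. Now apply (9) to $Ug$. ∎

The same functions diagonalize the chain. Let $A=\rho+\sqrt h\,T_1$. Its density is
$$
d(y)=c_{\nu+1}h^{(\nu+1)/2}(1-2\rho y+y^2)^{-\beta}.
$$

**Lemma 4.2.** *For $0\le\operatorname{Re}\kappa\le\nu$,*
$$
\lambda_{\kappa,\varepsilon}(\rho)=\mathbb E\big[\operatorname{sgn}(A)^\varepsilon|A|^\kappa\big].\tag{10}
$$
*For every discrete or continuous index, $K\psi_{\kappa,\varepsilon}=\lambda_{\kappa,\varepsilon}(\rho)\psi_{\kappa,\varepsilon}$. For these indices and for $\kappa=\nu/2$, the function $\lambda_{\kappa,\varepsilon}$ is a probability generating function.*

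*Proof.* Expand $d$ in powers of $2\rho y/(1+y^2)$, whose modulus is at most $\rho$. Termwise use of the beta integral shows that the expectation in (10) equals
$$
\frac{h^{(\nu+1)/2}}{\sqrt\pi\,\Gamma(\frac{\nu+1}2)}\sum_{j\equiv\varepsilon\ (\mathrm{mod}\ 2)}\Gamma\Big(\frac{1+j+\kappa}2\Big)\Gamma\Big(\frac{1+j+\nu-\kappa}2\Big)\frac{(2\rho)^j}{j!}.
$$
For $j=\varepsilon+2l$ we have $2^j/(\sqrt\pi\,j!)=1/\big(l!\,\Gamma(l+\varepsilon+\frac12)\big)$. Euler's transformation [10, 15.8.1] now gives (10).

By (3), the density of $(X_0,X_1)$ is a constant multiple of $Q^{-\beta}$, where
$$
Q=h+x^2-2\rho xy+y^2=(x-\rho y)^2+h(1+y^2).
$$
The formal adjoint $L^*p=(1+x^2)p''+(2\beta+1)xp'+(2\beta-1)p$ satisfies $L^*(fg)=fLg$. Using $(\partial_xQ)^2=4Q-4h(1+y^2)$, we obtain
$$
L_x^*Q^{-\beta}=\frac{2\beta-1}{Q^{\beta}}+\frac{2\beta(2\beta+1)(1+\rho xy)}{Q^{\beta+1}}-\frac{4\beta(\beta+1)h(1+x^2)(1+y^2)}{Q^{\beta+2}}.
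$$
The right-hand side is symmetric in $x$ and $y$, so $L_x^*Q^{-\beta}=L_y^*Q^{-\beta}$.

Multiply this identity by $\psi(y)=\psi_{\kappa,\varepsilon}(y)$ and integrate by parts in $y$. The $x$-derivatives of $Q^{-\beta}$ are $O(|y|^{-\nu-2})$, locally uniformly in $x$, and the boundary terms are $O(|y|^{-\nu/2-1})$. It follows that $LK\psi=KL\psi=-\mu K\psi$. Since $K$ preserves parity, $K\psi$ is a multiple of $\psi$.

To identify the factor, write $K\psi(x)=\mathbb E\psi(xA_x)$ for $x\ge1$, where $A_x=\rho+\sqrt{h(1+x^{-2})}\,T_1\to A$ as $x\to\infty$. For a continuous index, (8), (10) and dominated convergence, with a multiple of $(1+|T_1|)^{\nu/2}$ as majorant, yield
$$
x^{-\nu/2}K\psi(x)=2\operatorname{Re}\big(b_\varepsilon(t)\lambda_{\kappa,\varepsilon}(\rho)x^{it}\big)+o(1).
$$
As $b_\varepsilon(t)\ne0$, comparison with (8) shows that the factor is $\lambda_{\kappa,\varepsilon}(\rho)$. For a discrete index, the same argument applies to the leading term of $\psi_k$.

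Finally, if $\operatorname{Re}\kappa=\nu/2$, the two upper parameters of $H_{\kappa,\varepsilon}$ are complex conjugates, so its coefficients are nonnegative. For $t>0$ they are all positive. If $\kappa=k$, the factors $\frac{\varepsilon-k}2+j$ and $\frac{\varepsilon+k-\nu}2+j$ are both negative until the series terminates. In either case $\lambda_{\kappa,\varepsilon}$ has nonnegative coefficients, and $\lambda_{\kappa,\varepsilon}(1)=1$. ∎

**Proof of Theorem 2.1.** Let $g_y=\mathbf 1_{(-\infty,y]}-F(y)$. By (1),
$$
\xi^{(n)}(\nu,\rho)=6\int_{\mathbb R}\|K^ng_y\|^2f(y)\,dy .
$$
For a discrete or continuous index, integration of $((1+x^2)f\psi')'=-\mu f\psi$ gives
$$
\langle1,\psi\rangle=0,\qquad\langle g_y,\psi\rangle=-\frac{(1+y^2)f(y)\psi'(y)}\mu .
$$
Since $g_y$ is bounded and $\psi f$ is integrable, reversibility and Lemma 4.2 imply $\langle K^ng_y,\psi\rangle=\lambda_{\kappa,\varepsilon}(\rho)^n\langle g_y,\psi\rangle$. Apply Lemma 4.1 to $K^ng_y$ and integrate in $y$. Tonelli's theorem gives (4). For $n=0$, the same computation shows that the total mass is $6\int F(1-F)\,dF=1$. ∎

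**Proof of Corollary 2.2.** By Lemma 4.2, (4) is a mixture of nonconstant even probability generating functions. This proves the first two assertions. Jensen's inequality gives $\lambda_{\kappa,\varepsilon}(\rho)^n\le\lambda_{\kappa,\varepsilon}(\rho^n)$. For $n\ge2$ it is strict at every continuous index with $\varepsilon=0$, because all even coefficients are then positive. ∎

**Proof of Example 2.3.** For $\nu=2$ there is no discrete index, and $c_2=1/2$. With $x=\sinh u$ and $\kappa=1+it$, substitution into $L\psi=-(1+t^2)\psi$ verifies that
$$
\psi_{\kappa,0}=\cosh u\cos tu-\frac{\sinh u\sin tu}t,\qquad
\psi_{\kappa,1}=\frac{\sinh u\cos tu+t\cosh u\sin tu}{1+t^2}.
$$
The eigenvalues are the ratios of the values at $u=i\theta$ and $u=i\pi/2$. The derivatives with respect to $x$ are $-(1+t^2)t^{-1}\sin tu$ and $\cos tu$. Moreover, $4|b_0|^2=1+t^{-2}$ and $4|b_1|^2=(1+t^2)^{-1}$. Hence
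$$
W_\varepsilon(t)=\frac3{4\pi(1+t^2)}\int_{\mathbb R}\frac{1-(-1)^\varepsilon\cos2tu}{\cosh^4u}\,du .
$$
It remains to use $\int_{\mathbb R}\cos(2tu)\cosh^{-4}u\,du=4\pi t(1+t^2)/(3\sinh\pi t)$. ∎

**Proof of Theorem 2.4.** By (10), the function $M(\kappa)=\lambda_{\kappa,0}(\rho)=\mathbb E|A|^\kappa$ is strictly convex on $[0,\nu]$. Its hypergeometric form shows that $M(\kappa)=M(\nu-\kappa)$, so it decreases strictly on $[0,\nu/2]$. Also $|\lambda_{\kappa,\varepsilon}(\rho)|\le M(\operatorname{Re}\kappa)$. Every eigenvalue in (4) other than $\lambda_1$ therefore has modulus at most $\Lambda=\Lambda_\nu(\rho)$.

For $\nu>2$ we have $\psi_1(x)=x$ and $\lambda_1=\rho$, while
$$
\|\psi_1\|^2=\frac1{\nu-2},\qquad J_1=\frac{6c_\nu^3}{(\nu-1)^2c_{3\nu-2}}.
$$
Thus $w_1=w(\nu)$, and (6) follows from (4).

Let $\nu>4$. Then $\psi_2(x)=1-(\nu-2)x^2$, $\lambda_2=\Lambda$, and
$$
\|\psi_2\|^2=\frac{2(\nu-1)}{\nu-4},\qquad J_2=\frac{6c_\nu^3}{(3\nu-4)c_{3\nu-2}}.
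$$
The remaining eigenvalues have modulus at most $M(\min\{3,\nu/2\})<\Lambda$. This proves (7) with $B=w_2$.

Now let $\nu\le4$. The continuous indices with $\varepsilon=1$ are negligible in (7), since
$$
|\lambda_{\nu/2+it,1}(\rho)|\le\int_0^\infty y^{\nu/2}|d(y)-d(-y)|\,dy<\Lambda .
$$
For $\varepsilon=0$, the substitution $|y|=e^s$ in (10) gives $\lambda_{\nu/2+it,0}(\rho)=\Lambda\chi(t)$, where $\chi$ is the characteristic function of the density (5). Hence $\chi(t)=1-\sigma^2t^2/2+o(t^2)$, and $\sup_{t\ge\delta}|\chi(t)|<1$ for every $\delta>0$.

It remains to find the behavior of $W_0$ at zero. With the notation of Lemma 4.1, the function $\phi_t=U\psi_{\nu/2+it,0}$ satisfies
$$
\phi_t(u)=\sqrt{c_\nu}\cos tu+\int_0^u\frac{\sin t(u-v)}t\,V(v)\phi_t(v)\,dv .
$$
Gronwall's inequality, applied to $|\phi_t(u)|/(1+|u|)$, shows that $|\phi_t(u)|+|\phi_t'(u)|\le C(1+|u|)$ uniformly in $0<t\le1$. By dominated convergence,
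$$
J_{\nu/2+it,0}=\frac{6c_\nu^2}{(a^2+t^2)^2}\int_{\mathbb R}\frac{(\phi_t'+a\,\phi_t\tanh u)^2}{\cosh^{2\nu}u}\,du\longrightarrow J_{\nu/2,0}\in(0,\infty)\qquad(t\to0).
$$
For $\nu<4$, the definition of $b_0$ then gives
$$
W_0(t)\sim\frac{\Gamma(-\frac\nu4)^2\Gamma(\frac{\nu+2}4)^2J_{\nu/2,0}}{4\pi^2c_\nu}\,t^2 .
$$
For $\nu=4$, the poles of $\Gamma(it)$ and $\Gamma(-1+it/2)$ cancel, and $|b_0(t)|\to1$. Here $\psi_{2,0}(x)=1-2x^2$, $J_{2,0}=9/35$ and $c_4=3/4$, so $W_0(t)\to3/(35\pi)$.

Since $W_0$ is integrable, Laplace's method applies to $\int_0^\infty\chi^{2n}W_0\,dt$. The stated constants follow from
$$
\int_0^\infty t^2e^{-n\sigma^2t^2}dt=\frac{\sqrt\pi}{4\sigma^3n^{3/2}},\qquad\int_0^\infty e^{-n\sigma^2t^2}dt=\frac{\sqrt\pi}{2\sigma n^{1/2}}.\qquad∎
$$

For the other two limits we use the representation of $\xi$ by conditionally independent copies from [11]. By reversibility, $X_0$ and $X_{2n}$ are independent and identically distributed given $X_n$. If $Y\sim f$ is independent of the chain, then (1) becomes
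$$
\xi^{(n)}(\nu,\rho)=6\,\mathbb P(X_0\le Y,\ X_{2n}\le Y)-2=1-3\,\mathbb E|F(X_{2n})-F(X_0)|.\tag{11}
$$

**Proof of Theorem 2.5.** We derive an Edgeworth-type expansion of the probability in (11). Put $\eta=1/(\nu-2)$ and rescale $Y$ and all $X_j$ to unit variance. The univariate and bivariate Student densities then have the form
$$
C_m(\eta)\,(1+\eta R)^{-1/(2\eta)-1-m/2},\qquad m=1,2,
$$
where $R$ is a positive definite quadratic form that does not depend on $\eta$. By Stirling's expansion, $\log C_m$ is continuously differentiable up to $\eta=0$. Also $\eta^{-1}\log(1+\eta R)=\int_0^R(1+\eta s)^{-1}ds$.

The density $p_\eta$ of $(X_0,\ldots,X_{2n},Y)$ is a product of such densities and their reciprocals. Its score $s_\eta=\partial_\eta\log p_\eta$ is therefore continuous in $\eta\in[0,1/10]$ and bounded by $C(1+|x|^4)$, and $s_0$ is an even polynomial of degree at most four. The tenth moments of $p_\eta$ are uniformly bounded on this interval. Generalized dominated convergence shows that $s_\eta p_\eta\to s_0p_0$ in $L^1((1+|x|^4)dx)$. In this space, consequently,
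$$
p_\eta=p_0+\eta s_0p_0+o(\eta).
$$

Consider $(X_0-Y,X_{2n}-Y)/\sqrt2$. For every $\eta$ it has unit variances and correlation $q=(1+z)/2$. Let $\varphi_q$ and $\Phi_q$ be the corresponding normal density and distribution function. Gaussian conditional expectations of polynomials are polynomials of no higher degree. The density of this vector is thus $\varphi_q+\eta P\varphi_q+o(\eta)$ in the same weighted sense, with an even polynomial $P$ of degree at most four.

The function $P\varphi_q$ is a linear combination of derivatives of $\varphi_q$ of orders $0$, $2$ and $4$. The orders $0$ and $2$ are absent, because total mass and covariance do not depend on $\eta$. Integration against monomials of degree four identifies the other coefficients. If the fourth cumulants of the vector are $k_{ij}\eta+o(\eta)$, then (11) gives
$$
\xi^{(n)}(\nu,\rho)-\xi^{(n)}(\infty,\rho)=6\eta\sum_{i+j=4}\frac{k_{ij}}{i!\,j!}\,\partial_1^i\partial_2^j\Phi_q(0,0)+o(\eta).\tag{12}
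$$

We have $\mathbb EX_0^4=3+6\eta+o(\eta)$. By (3) and reversibility,
$$
\mathbb E[X_0^3X_{2n}]=\mathbb E[X_0X_{2n}^3]=z\,\mathbb EX_0^4,\qquad
\operatorname{Cov}(X_0^2,X_{2n}^2)=\Big(\rho^2+\frac h{\nu-1}\Big)^{2n}\operatorname{Var}(X_0^2).
$$
Adding the fourth cumulant of $Y$ and dividing by four, we obtain
$$
k_{40}=k_{04}=3,\qquad k_{31}=k_{13}=3q,\qquad k_{22}=\tfrac32(1+z^2)+nh\rho^{4n-2}.
$$
With $D=(2\pi)^{-1}(1-q^2)^{-3/2}$, the required derivatives at the origin are
$$
\partial_1^4\Phi_q=q(3-2q^2)D,\qquad\partial_1^3\partial_2\Phi_q=-D,\qquad\partial_1^2\partial_2^2\Phi_q=qD .
$$
The coefficient of $\eta$ in (12) is therefore
$$
\tfrac32\,qD\,(k_{22}-1-2q^2)=-\tfrac32\,qD\,z\,\big(1-z-nh\rho^{2n-2}\big).
$$
The assertion follows from $4(1-q^2)=(1-z)(3+z)$, $1-z=h\sum_{j=0}^{n-1}\rho^{2j}$ and $\nu\eta\to1$. ∎

**Proof of Theorem 2.6.** The case $\nu=\infty$ follows from (2). For $\nu<\infty$, use the same variables $X_0,T_1,T_2,\ldots$ in (3) for every $\rho$. As $\rho\to1$, almost surely $X_j\to X_0$ and
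$$
\frac{F(X_j)-F(X_{j-1})}{\sqrt h}\longrightarrow f(X_0)\sqrt{1+X_0^2}\;T_j.\tag{13}
$$

To pass to expectations, note that $|F(y)-F(x)|\le C|y-x|/\sqrt{1+x^2}$. This is trivial if $|y-x|\ge\frac12\sqrt{1+x^2}$. Otherwise it follows because $f\le2c_\nu/\sqrt{1+x^2}$ between $x$ and $y$. The left-hand side of (13) is thus dominated by $C(1+|T_j|)$, which is integrable. By (11),
$$
\frac{1-\xi^{(n)}(\nu,\rho)}{\sqrt h}\longrightarrow3\,\frac{c_\nu^2}{c_{2\nu}}\;\mathbb E|T_1+\dots+T_{2n}| .
$$
Symmetry and integration by parts give
$$
\mathbb E|T_1+T_2|=4\,\mathbb E[T_1F_{\nu+1}(T_1)]=\frac{4c_{\nu+1}^2}{\nu\,c_{2\nu+1}}.
$$
Since $c_\alpha c_{\alpha+1}=\alpha/(2\pi)$ for all $\alpha>0$, the product of this value with $c_\nu^2/c_{2\nu}$ is $1/\pi$. ∎

## 5 Proofs of Section 3

Let $S_\alpha\sim\chi^2_\alpha$, with quantile function $q_\alpha$. The first two proofs use the classical star ordering of gamma distributions [14]. We include the short argument for its strict form.

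**Lemma 5.1.** *Let $0<\alpha_1<\alpha_2<\infty$ and $c>0$. There is $s_0\in(0,\infty]$ such that $\mathbb P(S_{\alpha_1}\le s)-\mathbb P(cS_{\alpha_2}\le s)$ is positive for $0<s<s_0$ and negative for $s>s_0$. Moreover, $q_{\alpha_1}/q_{\alpha_2}$ is strictly increasing.*

*Proof.* The logarithm of the ratio of the two densities is strictly convex and tends to $+\infty$ at zero. The difference of the densities thus has sign pattern $(+,-)$ or $(+,-,+)$. Its integral is zero, which proves the first claim.

For $u_0\in(0,1)$, choose $c=q_{\alpha_1}(u_0)/q_{\alpha_2}(u_0)$. Then $s_0=q_{\alpha_1}(u_0)$, and hence $q_{\alpha_1}(u)>c\,q_{\alpha_2}(u)$ for $u>u_0$. ∎

**Proof of Theorem 3.1.** The case $n=1$ is [12, Theorem 2.8]. The assertions for $n\ge2$ and $\rho\ne0$ follow from Theorem 2.5.

Let $\rho=0$. We follow the usual scheme for comparing stochastically monotone chains; see [13]. By (3), the signs of the $X_j$ are independent, symmetric, and independent of the absolute values. The variables $V_j=2F_\nu(|X_j|)-1$ form a reversible chain with uniform margins. Let $P_\nu$ be its transition operator, let $(\cdot,\cdot)$ be the inner product of $L^2(0,1)$, and put $I_v=\mathbf 1_{(0,v]}$. Averaging over the signs in (11) gives
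$$
\xi^{(n)}(\nu,0)=\frac32\int_0^1\big((I_v,P_\nu^{2n}I_v)-v^2\big)\,dv.\tag{14}
$$

The pair $(X_0,X_1)$ has the law of $(Z_0,Z_1)/\sqrt{S_\nu}$, where $Z_0,Z_1$ are standard normal and all three variables are independent. If $x_\nu(v)$ is the $v$-quantile of $X_0^2$, then
$$
(I_v,P_\nu I_{\tilde v})=\int_0^1k_\nu(u,v)\,k_\nu(u,\tilde v)\,du,\qquad k_\nu(u,v)=\mathbb P\big(Z_0^2\le x_\nu(v)q_\nu(u)\big).
$$
The function $k_\nu(\cdot,v)$ is strictly increasing and has integral $v$.

Let $\nu_1<\nu_2$. By Lemma 5.1, the difference $k_{\nu_1}(\cdot,v)-k_{\nu_2}(\cdot,v)$, whose integral is zero, changes sign exactly once, from negative to positive. Its integral against any bounded strictly increasing function is therefore positive. Replacing the two factors in turn gives
$$
\big(I_v,(P_{\nu_1}-P_{\nu_2})I_{\tilde v}\big)>0\qquad\text{for all }v,\tilde v\in(0,1).
$$

Let $\mathcal D$ be the set of bounded, nonincreasing, nonconstant functions on $(0,1)$. Each of them is almost everywhere a constant plus a nonzero positive mixture of the $I_v$. Hence $(g,(P_{\nu_1}-P_{\nu_2})\tilde g)>0$ for $g,\tilde g\in\mathcal D$. Moreover, $P_\nu\mathcal D\subseteq\mathcal D$, because $|X_1|=\sqrt{1+X_0^2}\,|T_1|$ and $|T_1|$ has a positive density on $(0,\infty)$. Telescoping and self-adjointness now yield
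$$
\big(I_v,(P_{\nu_1}^{2n}-P_{\nu_2}^{2n})I_v\big)=\sum_{j=0}^{2n-1}\big(P_{\nu_1}^jI_v,\ (P_{\nu_1}-P_{\nu_2})P_{\nu_2}^{2n-1-j}I_v\big)>0 .
$$
The assertion follows from (14). ∎

**Proof of Theorem 3.2.** The characteristic function of $T_1$ is $\omega_\nu(\theta)=\mathbb E\exp(-\theta^2R_\nu/2)$, where $R_\nu=1/S_{\nu+1}$ and $R_\infty=1$. It is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. Denote its inverse by $\theta_\nu$.

We first show that $\theta_{\nu_2}/\theta_{\nu_1}$ is strictly increasing. Fix $v_0\in(0,1)$, and put
$$
c=\frac{\theta_{\nu_2}(v_0)}{\theta_{\nu_1}(v_0)},\qquad\Delta(x)=\mathbb P(R_{\nu_1}\le x)-\mathbb P(c^2R_{\nu_2}\le x).
$$
There is $x_0\in[0,\infty)$ such that $\Delta>0$ on $(0,x_0)$ and $\Delta<0$ on $(x_0,\infty)$. This follows from Lemma 5.1 if $\nu_2<\infty$, and it holds with $x_0=c^2$ otherwise. Therefore
$$
\frac{2e^{\theta^2x_0/2}}{\theta^2}\big(\omega_{\nu_1}(\theta)-\omega_{\nu_2}(c\theta)\big)=\int_0^\infty e^{\theta^2(x_0-x)/2}\Delta(x)\,dx
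$$
is strictly increasing in $\theta$. It vanishes at $\theta_{\nu_1}(v_0)$, so it is negative at $\theta_{\nu_1}(v)$ for $v>v_0$. This means that $\theta_{\nu_2}(v)>c\,\theta_{\nu_1}(v)$, as claimed.

Next, Tonelli's theorem gives
$$
\mathbb E|T_1+\dots+T_k|=\frac2\pi\int_0^\infty\frac{1-\omega_\nu(\theta)^k}{\theta^2}\,d\theta=\frac2\pi\int_0^1\frac{kv^{k-1}}{\theta_\nu(v)}\,dv .
$$
Thus $G_n(\nu)$ is the mean of $nv^{2n-2}$ under the probability density proportional to $v/\theta_\nu(v)$. The ratio of the densities for $\nu_1$ and $\nu_2$ is strictly increasing, and so is $v^{2n-2}$ for $n\ge2$. Hence $G_n(\nu_1)>G_n(\nu_2)$. Theorem 2.6 gives the second assertion. ∎

For Theorem 3.3 we must compare both the weights and the rates in (7).

**Lemma 5.2.** *The function $w$ is strictly increasing on $(2,\infty]$.*

*Proof.* The integral representation of the digamma function gives
$$
\ell(\nu):=\frac d{d\nu}\log c_\nu=\int_0^\infty\frac{e^{-(\nu-1/2)s}}{2\cosh(s/2)}\,ds .
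$$
Since $1-s^2/8\le1/\cosh(s/2)\le1$, we have
$$
\frac1{2\nu-1}-\frac1{(2\nu-1)^3}\le\ell(\nu)\le\frac1{2\nu-1}.
$$
Consequently, for $\nu>2$,
$$
\begin{aligned}
\frac{w'(\nu)}{w(\nu)}&=\frac1{\nu-2}-\frac2{\nu-1}+3\ell(\nu)-3\ell(3\nu-2)\\
&\ge\frac{4\nu-5}{\nu(2\nu-1)(6\nu-5)}+\frac2{\nu(\nu-1)(\nu-2)}-\frac3{(2\nu-1)^3}.
\end{aligned}
$$
This is positive because $8\nu(\nu-1)(\nu-2)<(2\nu-1)^3$. Finally, $c_\nu\sim\sqrt{\nu/(2\pi)}$ gives $w(\nu)\to\sqrt3/\pi$. ∎

We say that a function on $[0,1)$ *crosses once* if, for some $r\in(0,1)$, it is positive on $[0,r)$ and negative on $(r,1)$.

**Lemma 5.3.** *Let $0<\nu_1<\nu_2<\infty$.*

1. *The function $\Lambda_\nu(\rho)-\rho$ crosses once if $\nu\ne2$, and is positive on $[0,1)$ if $\nu=2$.*
2. *The function $\Lambda_{\nu_1}-\Lambda_{\nu_2}$ either is positive on $[0,1)$ or crosses once. It is positive if $\nu_1\ge2$, and it crosses once if $\nu_2\le2$.*

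*Proof.* Put $\kappa_\nu=\min\{2,\nu/2\}$ and $\mu_\nu=\kappa_\nu(\nu-\kappa_\nu)$, so that $d\mu_\nu/d\nu=\kappa_\nu$. By Lemma 4.2, $\Lambda_\nu$ is a probability generating function, and
$$
\Lambda_\nu(\rho)=\Lambda_\nu(0)\big(1+\mu_\nu\rho^2/2+\cdots\big),\qquad\Lambda_\nu(0)>0 .
$$
Differentiate the hypergeometric function and use its behavior at one [10, §15.4(ii)]. As $\rho\to1$, this gives
$$
\Lambda_\nu'(\rho)\to\frac{\mu_\nu}{\nu-1}\quad(\nu>1),\qquad
\Lambda_1'(\rho)\asymp\log\frac1h,\qquad
\Lambda_\nu'(\rho)\asymp h^{(\nu-1)/2}\quad(\nu<1).\tag{15}
$$
The slope at $\rho=1$ equals one for $\nu=2$ and exceeds one otherwise. Since $\Lambda_\nu$ is strictly convex with $\Lambda_\nu(1)=1$, part 1 follows.

For part 2, let $z_\nu=\rho\Lambda_\nu'/\Lambda_\nu$. As the mean of a nondegenerate power series distribution, $z_\nu$ is strictly increasing in $\rho$, and $z_\nu\sim\mu_\nu\rho^2$ at zero. Substituting $x=i\rho$ in $L\psi=-\mu\psi$ gives $h\Lambda_\nu''+(\nu-1)\rho\Lambda_\nu'=\mu_\nu\Lambda_\nu$. Equivalently,
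$$
\rho z_\nu'=z_\nu-z_\nu^2+\frac{\rho^2}h\big(\mu_\nu-(\nu-1)z_\nu\big).
$$
The difference $\delta=z_{\nu_2}-z_{\nu_1}$ therefore solves a linear equation
$$
\delta'=g\,\delta+\frac\rho h(\nu_2-\nu_1)(m-z_{\nu_1}),\qquad m=\frac{\mu_{\nu_2}-\mu_{\nu_1}}{\nu_2-\nu_1}\ge\kappa_{\nu_1},
$$
with $g$ continuous on $(0,1)$. After multiplication by a positive integrating factor, $\delta$ increases strictly while $z_{\nu_1}<m$ and decreases strictly afterwards. Also $\delta>0$ near zero. Hence $\delta$ is positive throughout, or changes sign once from positive to negative.

The function $\log(\Lambda_{\nu_2}/\Lambda_{\nu_1})$ has derivative $\delta/\rho$, so it is either increasing, or first increasing and then decreasing. It vanishes at $\rho=1$. It is negative at $\rho=0$, because $\Lambda_\nu(0)$ decreases strictly in $\nu$. The latter is clear for $\nu\ge4$. For $\nu\le4$, the derivative of $\log\Lambda_\nu(0)$ is half the difference of the digamma values at $(\nu+2)/4$ and $(\nu+1)/2$, which is negative. This proves the alternative in part 2.

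If $\nu_1\ge2$, then $\kappa_{\nu_1}\ge1$, and so
$$
z_{\nu_1}<\frac{\mu_{\nu_1}}{\nu_1-1}\le\kappa_{\nu_1}\le m\qquad\text{on }(0,1).
$$
Thus $\delta>0$ throughout, and there is no crossing.

If $\nu_2\le2$, then (15) shows that $\Lambda_{\nu_1}'>\Lambda_{\nu_2}'$ near one, since $\nu^2/(4(\nu-1))$ decreases strictly on $(1,2]$. Hence $\Lambda_{\nu_1}<\Lambda_{\nu_2}$ near one, and a crossing occurs. ∎

**Proof of Theorem 3.3.** We may assume $\rho\ge0$. By (2),
$$
\xi^{(n)}(\infty,\rho)=w(\infty)\rho^{2n}+O(\rho^{4n}),
$$
which replaces (7) when $\nu_2=\infty$. It follows that $\xi^{(n)}(\nu,\rho)^{1/(2n)}$ converges to
$$
\vartheta_\nu(\rho)=\begin{cases}\Lambda_\nu(\rho),&\nu\le2,\\ \max\{\rho,\Lambda_\nu(\rho)\},&2<\nu<\infty,\\ \rho,&\nu=\infty.\end{cases}
$$

If $\nu_1<2$, then $\vartheta_{\nu_1}-\vartheta_{\nu_2}$ crosses once by Lemma 5.3. Its zero is the required $r\in(0,1)$.

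If $\nu_1=2$, the same lemma gives $\vartheta_{\nu_1}>\vartheta_{\nu_2}$ on $[0,1)$, so $r=1$.

If $\nu_1>2$, let $r$ be the zero of $\Lambda_{\nu_1}(\rho)-\rho$ in $(0,1)$. For $\rho<r$, Lemma 5.3 gives $\vartheta_{\nu_1}(\rho)=\Lambda_{\nu_1}(\rho)>\vartheta_{\nu_2}(\rho)$. For $\rho>r$ we have $\rho>\Lambda_{\nu_1}(\rho)$, and also $\rho>\Lambda_{\nu_2}(\rho)$ if $\nu_2<\infty$. The first term in (7) then dominates for both chains, and Lemma 5.2 yields
$$
\frac{\xi^{(n)}(\nu_1,\rho)}{\xi^{(n)}(\nu_2,\rho)}\longrightarrow\frac{w(\nu_1)}{w(\nu_2)}<1 .
$$
Finally, for $\nu_1\ge4$,
$$
\Lambda_{\nu_1}(\rho)-\rho=\frac{(1-\rho)\big(1-(\nu_1-2)\rho\big)}{\nu_1-1},
$$
so $r=1/(\nu_1-2)$. ∎
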